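# Linearity and duality of spectral sets characterize Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Gowda showed that, in a Euclidean Jordan algebra with the canonical inner product, the inverse image under the eigenvalue map preserves real linear combinations of permutation invariant convex sets and duals of arbitrary permutation invariant sets. We prove the converse: every map from a finite dimensional inner product space to the decreasing vectors in $\mathcal R^n$ with these two properties is the eigenvalue map of a Euclidean Jordan algebra. No product, group action, or continuity is assumed. The converse fails if duality is required only for convex sets. We also show that a self-dual cone in a finite dimensional space is symmetric if and only if every vector is a linear combination of mutually orthogonal elements of the cone whose sum is one fixed vector.

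*MSC:* 15A18, 17C20, 17C30, 52A20

*Keywords:* Euclidean Jordan algebra, spectral set, dual cone, symmetric cone, Fan–Theobald–von Neumann system

## 1. Introduction

Let $\mathcal V$ be a finite dimensional real inner product space, and let $\lambda$ map $\mathcal V$ into the set $\mathcal R^n_\downarrow$ of vectors with decreasing entries. Suppose first that $\mathcal V$ is a Euclidean Jordan algebra with the canonical inner product and $\lambda$ is its eigenvalue map. Jeong and Gowda ([11], Corollary 3.4 and Theorem 3.5) proved that

$$\lambda^{-1}(\alpha_1Q_1+\alpha_2Q_2)=\alpha_1\lambda^{-1}(Q_1)+\alpha_2\lambda^{-1}(Q_2) \tag{1}$$

for all real $\alpha_1,\alpha_2$ and all nonempty permutation invariant convex sets $Q_1,Q_2$, and that

$$[\lambda^{-1}(Q)]^*=\lambda^{-1}(Q^*) \tag{2}$$

for every permutation invariant set $Q$. These identities underlie their study of spectral cones. Since neither mentions the Jordan product, one may ask which other spaces carry such a map. In this paper, we show that there are no others: *(1) and (2) force $\mathcal V$ to be a Euclidean Jordan algebra and $\lambda$ to be its eigenvalue map* (Theorem 6.2).

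The proof passes through a characterization of symmetric cones. By the Koecher–Vinberg theorem [6], a self-dual cone comes from a Jordan algebra exactly when it is homogeneous. We show that homogeneity can be replaced by the conclusion of the spectral theorem: it is enough that every vector be a linear combination of mutually orthogonal elements of the cone that add up to a fixed vector $e$ (Theorem 5.1). The number and the lengths of these elements may depend on the vector. Earlier characterizations through spectral decompositions need a further hypothesis, such as the Hilbert ball property of Alfsen and Shultz [1] or, in the work of Barnum and Hilgert [3], a group acting transitively on frames. Self-dual cones with spectral decompositions have been studied as a possibly wider framework for quantum theory [2, 14].

Abstract eigenvalue maps have been studied as isometric hyperbolic polynomials [4] and as Fan–Theobald–von Neumann systems [9, 10]. Theorem 6.2 shows that a finite dimensional system of the latter kind with range $\mathcal R^n_\downarrow$ is a Jordan algebra as soon as its positive elements have nonnegative inner products.

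Geometrically, such a system is a submetry [12] onto a Weyl chamber. When its generic fibers are smooth, it falls within the theory of isoparametric submanifolds, and the classification theorems of Cartan [5] and Thorbergsson [16] are the closest earlier results. However, submetries can have nonsmooth fibers, and there are systems with range $\mathcal R^3_\downarrow$ that are not Jordan algebras (Example 1). Our proof assumes no smoothness and uses no classification. It borrows three ideas: normal cones of sets of positive reach from Federer [7], curvature normals and focal hyperplanes from Terng [15], and the use of the Laplacian to obtain a polynomial from Cartan and Münzner [13].

Section 2 fixes notation. Section 3 develops a functional calculus that needs no product, and Section 4 derives a root space decomposition from it. Symmetric cones are characterized in Section 5 and eigenvalue maps in Section 6. Section 7 gives examples concerning the hypotheses.

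## 2. Preliminaries

Throughout, $\mathcal V$ is a nonzero finite dimensional real inner product space. The dual of a set $S$ is $S^*=\{y:\langle x,y\rangle\ge0\ \forall\,x\in S\}$.

### 2.1. Majorization and Euclidean Jordan algebras

For $a\in\mathcal R^n$, we denote the decreasing and increasing rearrangements by $a^\downarrow$ and $a^\uparrow$, and the set of all permutations of $a$ by $\Sigma_n(a)$. We write $b\prec a$ if $b\in\operatorname{conv}\Sigma_n(a)$. The vector $\omega_k$ has $k$ ones followed by $n-k$ zeros, and $\mathbf 1:=\omega_n$.

A *Euclidean Jordan algebra* structure on $\mathcal V$ is a commutative bilinear product with a unit $e$ such that each operator $L(x):y\mapsto x\circ y$ is self-adjoint and commutes with $L(x\circ x)$. Every element is a linear combination of the members of a Jordan frame. The coefficients are its eigenvalues, their number is the rank, and their sum is its trace. The inner product is *canonical* if $\langle x,y\rangle$ is the trace of $x\circ y$. The cones of squares of these algebras are precisely the symmetric (homogeneous and self-dual) cones. See [6] for these facts.

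### 2.2. Some facts from analysis

We use the following classical results.

- A locally Lipschitz map is differentiable almost everywhere, and its pointwise derivative is its distributional derivative.
- The derivative of the gradient of a $C^1$ function is self-adjoint wherever it exists.
- Almost every point of a measurable set is a density point.
- A continuous function of polynomial growth that is harmonic in the sense of distributions is a polynomial.

## 3. Chain systems and their normal cones

Fix $e\ne0$ in $\mathcal V$ and put $\operatorname{tr}(x):=\langle x,e\rangle$. Let $\mathcal P$ be a closed set containing $0$ and $e$ such that

**(P1)** $\|p\|^2=\operatorname{tr}(p)$ and $\langle p,q\rangle\le\operatorname{tr}(p)$ for all $p,q\in\mathcal P$.

Then $\mathcal P$ lies on a sphere centered at $e/2$. Hence it is compact and

$$\langle p-e/2,\,q-p\rangle=-\tfrac12\|q-p\|^2\qquad(p,q\in\mathcal P). \tag{3}$$

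Write $p\preceq q$ if $\langle p,q\rangle=\operatorname{tr}(p)$. This relation is not assumed to be transitive. A *chain* is a sequence $0=p_0,p_1,\dots,p_r=e$ of distinct elements of $\mathcal P$ with $p_i\preceq p_j$ whenever $i\le j$. It is *maximal* if no element can be inserted in it.

The *steps* $c_i:=p_i-p_{i-1}$ of a chain are mutually orthogonal and satisfy $\|c_i\|^2=\operatorname{tr}(c_i)$. They need not lie in $\mathcal P$. Conversely, nonzero orthogonal vectors with sum $e$ are the steps of a chain if their partial sums lie in $\mathcal P$.

We call $(\mathcal V,e,\mathcal P)$ a *chain system* if two more conditions hold:

**(P2)** Every $x\in\mathcal V$ has a *resolution* $x=\sum_1^r a_ic_i$, where $a_1>\dots>a_r$ and $c_1,\dots,c_r$ are the steps of a chain.

**(P3)** There is a $\delta>0$ such that all steps of all chains have norm at least $\delta$.

We call the $a_i$ the eigenvalues of $x$. For $f:\mathcal R\to\mathcal R$ and $t\in\mathcal R$, we put

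$$f(x):=\sum_i f(a_i)c_i,\qquad x_t:=\sum_{a_i>t}c_i\in\mathcal P .$$

**Lemma 3.1.** *In a chain system, the following statements hold.*

(a) *Resolutions are unique, and $\|f(x)-f(y)\|\le K\|x-y\|$ if $f$ is $K$-Lipschitz. This does not require (P3).*

(b) *$x_t$ maximizes $\langle x-te,\cdot\rangle$ over $\mathcal P$.*

(c) *Every eigenvalue of $y$ is within $\|x-y\|/\delta$ of an eigenvalue of $x$.*

(d) *If $f$ is $C^2$, then $x\mapsto\operatorname{tr}f(x)$ is $C^1$ with gradient $f'(x)$.*

**Proof.** (a) Fix resolutions of $x$ and $y$. For $s\le t$, (P1) gives

$$\kappa(s,t):=\langle x_s-y_s,x_t-y_t\rangle=\operatorname{tr}(x_t)+\operatorname{tr}(y_t)-\langle x_s,y_t\rangle-\langle y_s,x_t\rangle\ge0 .$$

By symmetry, $\kappa\ge0$ everywhere. Since $f(x)-f(y)=\int f'(t)(x_t-y_t)\,dt$, we get

$$\|f(x)-f(y)\|^2=\iint f'(s)f'(t)\kappa(s,t)\,ds\,dt\le K^2\iint\kappa=K^2\|x-y\|^2 .$$

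Applying this to two resolutions of one vector gives uniqueness.

(b) For $q\in\mathcal P$, (P1) gives

$$\langle x-te,x_t-q\rangle=\int_t^\infty\langle x_s,e-q\rangle\,ds+\int_{-\infty}^t\langle e-x_s,q\rangle\,ds\ge0 .$$

(c) Apply (a) with $f$ equal to the distance from the set of eigenvalues of $x$.

(d) By (b), $x\mapsto\operatorname{tr}(x-te)_+=\langle x-te,x_t\rangle$ is convex with subgradient $x_t$. On a bounded interval, a convex $C^2$ function $f(s)$ equals an affine function plus $\int f''(t)(s-t)_+\,dt$. So $\operatorname{tr}f(x)$ is convex with subgradient $f'(x)$. This subgradient is continuous by (a), hence is the gradient. On a bounded interval, any $C^2$ function is a difference of two convex ones. □

For $p\in\mathcal P$, let $N(p)$ consist of all vectors $\sum_1^r b_ic_i$, where the $c_i$ are the steps of some chain with $p_k=p$, and

$$b_1\ge\dots\ge b_k,\qquad b_{k+1}\ge\dots\ge b_r .$$

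The next two lemmas are versions of facts about sets of positive reach [7].

**Lemma 3.2.** *For $p\in\mathcal P$ and $h\in\mathcal V$, the following are equivalent:*

(i) $h\in N(p)$.

(ii) $\langle h,q-p\rangle\le\delta^{-1}\|h\|\,\|q-p\|^2$ *for all* $q\in\mathcal P$.

(iii) $\langle h,q-p\rangle\le o(\|q-p\|)$ *as $q\to p$ in $\mathcal P$.*

*In particular, $N(p)$ is a convex cone, and $\{(p,h):h\in N(p)\}$ is closed.*

**Proof.** For $\varepsilon>0$, put $q_\varepsilon:=(p+\varepsilon h)_{1/2}$ and $h_\varepsilon:=(p+\varepsilon h-q_\varepsilon)/\varepsilon$. By the definition of $N$, Lemma 3.1(b), and (3),

$$h_\varepsilon\in N(q_\varepsilon),\qquad \|q_\varepsilon-p\|^2\le2\varepsilon\langle h,q_\varepsilon-p\rangle . \tag{4}$$

(i) ⇒ (ii): As $|b_i|\le\|h\|/\delta$, we have $q_\varepsilon=p$ whenever $2\varepsilon\|h\|<\delta$. For these $\varepsilon$, Lemma 3.1(b) and (3) give $2\varepsilon\langle h,q-p\rangle\le\|q-p\|^2$.

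(ii) ⇒ (iii): This is clear.

(iii) ⇒ (i): By (4), $q_\varepsilon-p=O(\varepsilon)$. By (4) and (iii), it is then $o(\varepsilon)$, so $h_\varepsilon\to h$. The pairs $(q_\varepsilon,h_\varepsilon)$ satisfy (ii), and hence so does $(p,h)$. Now (ii) and (4) force $q_\varepsilon=p$ for small $\varepsilon$. Thus $h=h_\varepsilon\in N(p)$. □

**Lemma 3.3.** *Every nonempty relatively open subset of $\mathcal P$ contains a nonempty relatively open subset on which $N(p)$ is a subspace.*

**Proof.** Let $N_0(p):=N(p)\cap-N(p)$. By Lemma 3.2, $\dim N_0$ is upper semicontinuous. Within the given set, the points where it is smallest form an open set $O$, and $N_0$ is continuous on $O$.

If $N(q)$ is not a subspace, it contains a unit vector $\xi(q)\perp N_0(q)$. When such points $q$ converge to $p\in O$, every cluster point of $\xi(q)$ lies in $N(p)\cap N_0(p)^\perp$. Hence the points of $O$ where $N$ is a subspace form an open set.

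To see that this set is nonempty, take $p\in O$. The cone $N(p)\cap N_0(p)^\perp$ is pointed, so some $h\perp N_0(p)$ has negative inner product with each of its nonzero elements. Define $q_\varepsilon,h_\varepsilon$ as above, and note that $p-q_\varepsilon=\varepsilon(h_\varepsilon-h)=O(\varepsilon)$. For bounded $\xi_\varepsilon\in N(q_\varepsilon)$, Lemma 3.2(ii) gives

$$\langle\xi_\varepsilon,h_\varepsilon-h\rangle\le O(\varepsilon).$$

Taking $\xi_\varepsilon=h_\varepsilon$, we see that each cluster point $\nu\in N(p)$ of $h_\varepsilon$ satisfies $\|\nu\|^2\le\langle\nu,h\rangle\le0$. Thus $h_\varepsilon\to0$.

If $N(q_\varepsilon)$ were not a subspace for a sequence $\varepsilon\to0$, the choice $\xi_\varepsilon=\xi(q_\varepsilon)$ would give a unit vector $\xi\in N(p)\cap N_0(p)^\perp$ with $\langle\xi,h\rangle\ge0$. This contradicts the choice of $h$. □

## 4. Root spaces

We continue to work in a chain system. We say that $x$ is *regular* if the chain in its resolution is maximal.

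**Lemma 4.1.** *The regular points form an open set whose complement has measure zero. Near a regular point $x=\sum_1^ra_ic_i$, resolutions have the form $y=\sum_1^ra_i(y)c_i(y)$. Here each $c_i(y)$ is a Lipschitz gradient field with constant trace, and $a_i(y)$ is $C^1$ with gradient $c_i(y)/\operatorname{tr}(c_i)$.*

**Proof.** Take smooth compactly supported functions $f_i$, equal to one near $a_i$ and to zero near the other $a_j$. Put $c_i(y):=f_i(y)$. By Lemma 3.1, for $y$ near $x$ these are the steps of a subchain of the chain of $y$.

If an element could be inserted in this subchain along a sequence $y\to x$, then by compactness and (P3), one could be inserted in the chain of $x$. So the subchain is maximal and is the whole chain of $y$. The assertions about $c_i(y)$ and $a_i(y)$ follow from Lemma 3.1(a) and from Lemma 3.1(d), applied to an antiderivative of $f_i$, to $f_i$, and to $tf_i(t)$.

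Now suppose that $x$ has $r$ eigenvalues and that $q$ can be inserted in its chain. For small $\varepsilon>0$, the point $x+\varepsilon q$ has $r+1$ eigenvalues that are at least $\varepsilon$ apart. By Lemma 3.1(c), every point within $\delta\varepsilon/3$ of it has more than $r$ eigenvalues. Hence $x$ is not a density point of the closed set of points with at most $r$ eigenvalues. Such points $x$ form a null set. □

A regular point $x$ is *generic* if all the $c_i(y)$ are differentiable at $x$. Almost every point is generic. We write $S_i$ for the derivative of $c_i(y)$ at $x$. An ordering of $1,\dots,r$ is *admissible* if, for all $y$ near $x$, the vectors $c_i(y)$ taken in that order are the steps of a chain.

**Proposition 4.2.** *Let $x=\sum_1^ra_ic_i$ be generic. Suppose that every ordering with $r$ in one of the last two places is admissible.*

(a) *There is an orthogonal decomposition*

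$$\mathcal V=\bigoplus_i\mathcal Rc_i\ \oplus\ \bigoplus_{i<j}Z_{ij} \tag{5}$$

*such that, for $h\in Z_{ij}$, we have $S_ih=-S_jh=h/(a_i-a_j)$ and $S_lh=0$ for $l\ne i,j$. We put $Z_{ji}:=Z_{ij}$.*

(b) *Let $I$ contain both or neither of $i,j$, and let $p(y):=\sum_{l\in I}c_l(y)$. If $p(y)\in\mathcal P$ and $\pm c_i(y)\in N(p(y))$ for all $y$ near $x$, then $Z_{ij}\subseteq N(p(x))$.*

(c) *Suppose an admissible ordering ends with $i,j$ and stays admissible when they are interchanged. Put $u:=e-c_i-c_j$. Then every vector in $W_{ij}:=\mathcal Rc_i+\mathcal Rc_j+Z_{ij}$ is a linear combination of the steps above $u$ in some chain through $u$.*

**Proof.** (a) The $S_i$ are self-adjoint and annihilate $c_1,\dots,c_r$, so they act on $H:=\{c_1,\dots,c_r\}^\perp$. Differentiating $e=\sum c_i(y)$ and $y=\sum a_i(y)c_i(y)$ shows that $\sum S_i=0$ and that $\sum a_iS_i$ is the identity on $H$.

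For small $\varepsilon$, the map $\Phi(y):=y+\varepsilon c_j(y)$ preserves all steps and has the Lipschitz inverse $y\mapsto y-\varepsilon c_j(y)$. Hence $c_i=c_i\circ\Phi^{-1}$ is differentiable at $\Phi(x)$, with derivative $S_i(\mathrm{Id}+\varepsilon S_j)^{-1}$. This operator must be self-adjoint, so $S_i$ and $S_j$ commute.

Let $h\in H$ be a joint eigenvector, with $S_ih=\beta_ih$. Then $\sum\beta_i=0$ and $\langle\beta,a\rangle=1$. Let $b\in\mathcal R^r$ be strictly decreasing along an admissible ordering. By Lemma 3.1(a), each $c_i(y)$ is a Lipschitz function of $\sum_l b_lc_l(y)$. Differentiating in the direction $h$ gives $|\beta_i|\le K|\langle\beta,b\rangle|$ for some $K$. Therefore $\langle\beta,b\rangle\ne0$, and $\langle\beta,\cdot\rangle$ has constant sign on the convex set of such $b$.

If the ordering starts with $i$ and ends with $j$, the closure of that set contains the $i$th coordinate vector and the negative of the $j$th. Hence $\beta_i\beta_j\le0$. By hypothesis, any two indices occur at the two ends of some admissible ordering. So $\beta$ has exactly two nonzero entries, and they are $\pm1/(a_i-a_j)$. This proves (a).

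(b) Let $h\in Z_{ij}$ and $p=p(x)$. Along $y=x+t(a_i-a_j)h$, write

$$c(t):=c_i(y)=c_i+th+o(t),\qquad p(t):=p(y)=p+o(t).$$

For $q\in\mathcal P$, we have

$$\langle c(t)-c_i,q-p\rangle=\langle c(t),q-p(t)\rangle-\langle c(t),p-p(t)\rangle-\langle c_i,q-p\rangle .$$

Fix $K>0$, put $s=\|q-p\|$ and $t=Ks$, and let $s\to0$. By Lemma 3.2(ii), the right side is at most $(2\|e\|/\delta+o(1))s^2$ in absolute value. Therefore

$$\limsup_{s\to0}\frac{|\langle h,q-p\rangle|}{s}\le\frac{2\|e\|}{\delta K}.$$

As $K$ is arbitrary, Lemma 3.2(iii) gives $h\in N(p)$.

(c) The two orderings show that $\pm c_i(y)$ and $\pm c_j(y)$ lie in $N(e-c_i(y)-c_j(y))$. By (b) and convexity, $W_{ij}\subseteq N(u)$.

Let $p\preceq u$. Since $e-c_i(y)$ and $e-c_j(y)$ are in $\mathcal P$, the functions $\langle p,c_i(y)\rangle$ and $\langle p,c_j(y)\rangle$ are nonnegative. Their sum vanishes at $x$, so both vanish there, together with their derivatives. Thus $p\perp W_{ij}$. Consequently, when a vector of $W_{ij}$ is expanded along a chain through $u$, the steps below $u$ have coefficient zero. □

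## 5. A characterization of symmetric cones

**Theorem 5.1.** *Let $C$ be a convex cone in $\mathcal V$ with $0\in C\subseteq C^*$, and let $e\in\mathcal V$. The following are equivalent:*

(a) *Every $x\in\mathcal V$ can be written as $\sum a_ic_i$, where the $a_i$ are real and the $c_i$ are mutually orthogonal elements of $C$ with $\sum c_i=e$.*

(b) *With its given inner product, $\mathcal V$ is a Euclidean Jordan algebra with unit $e$ and cone of squares $C$.*

*In this case the product is unique, and the $c_i$ in (a) are idempotents with $c_i\circ c_j=0$ for $i\neq j$.*

**Proof.** The implication (b) ⇒ (a) is the spectral theorem. We assume (a) and proceed in five steps.

*Step 1: the chain system.* If $x\in C^*$, then $a_i\|c_i\|^2=\langle x,c_i\rangle\ge0$. Hence $C=C^*$. For each $x$, we have $e+\varepsilon x\in C$ for small $\varepsilon$, so $e$ is interior to $C$. Put

$$\mathcal P:=\{p\in C\cap(e-C):\langle p,e-p\rangle=0\}.$$

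Then (P1) and (P2) hold. Apply the uniqueness of resolutions to the sum of the members of a chain. It shows that the steps of every chain lie in $\mathcal P$, and that they are the steps of a chain in any order. In particular, $p\preceq q$ if and only if $q-p\in C$. If $0\ne p\in\mathcal P$, then $e-p\in\partial C$. This gives (P3) with $\delta=\operatorname{dist}(e,\partial C)$.

Since steps can be reordered, $N(p)=-N(p)$, so $N(p)$ is a subspace. Let $\mathcal V(p)$ be the span of $\{q\in\mathcal P:q\preceq p\}$. Then

$$N(p)=\mathcal V(p)\oplus\mathcal V(e-p). \tag{6}$$

The sum is orthogonal because $0\le\langle q,q'\rangle\le\langle p,e-p\rangle=0$ for $q\preceq p$ and $q'\preceq e-p$. It follows that, for $p\neq0$, the space $\mathcal V(p)$ is itself a chain system with unit $p$. Call $p$ *minimal* if $\dim\mathcal V(p)=1$. A chain is maximal exactly when its steps are minimal.

*Step 2: spheres.* Proposition 4.2 applies at every generic point. Suppose that $Z_{ij}\ne\{0\}$ at such a point, and put $v=c_i+c_j$. By part (c), $W_{ij}\subseteq\mathcal V(v)$. Hence

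$$M:=\{w\in\mathcal V(v):\operatorname{tr}(w)=\|w\|^2=\operatorname{tr}(c_i)\}$$

is a sphere of positive dimension. We claim that $M\subseteq\mathcal P$.

Suppose $p\in M\cap\mathcal P$, with $p$ and $v-p$ minimal. Then $p$ is regular in $\mathcal V(v)$. By Lemma 4.1, every $w\in M$ near $p$ lies in the span of $v$ and some $p'\in M\cap\mathcal P$ near $p$. That span meets $M$ in two antipodal points, so $w=p'$. Thus $p$ is interior to $M\cap\mathcal P$, relative to $M$. This applies to $p=c_i$.

If $M\not\subseteq\mathcal P$, consider the largest closed cap of $M$ that is centered at $c_i$ and contained in $\mathcal P$. Its boundary contains a point $p$ that is not interior to $M\cap\mathcal P$. The directions into the cap span the tangent space $\mathcal V(v)\cap\{p,v\}^\perp$. Since $N(p)$ is a subspace, Lemma 3.2 makes it orthogonal to this tangent space. By (6), $\mathcal V(p)\oplus\mathcal V(v-p)$ is contained in $\operatorname{span}\{p,v\}$. So $p$ and $v-p$ are minimal, which is a contradiction.

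This proves the claim. The same argument now shows that $p$ and $v-p$ are minimal for every $p\in M$. The point of $M$ antipodal to $c_i$ is $(2\alpha-1)c_i+2\alpha c_j$, where $\alpha=\operatorname{tr}(c_i)/\operatorname{tr}(v)$. Its eigenvalues must lie in $\{0,1\}$, so $\operatorname{tr}(c_i)=\operatorname{tr}(c_j)$.

*Step 3: Peirce frames.* Call the steps $(c_1,\dots,c_r)$ of a chain a *Peirce frame* if there is an orthogonal decomposition (5) such that, whenever $Z_{ij}\ne\{0\}$, we have $\operatorname{tr}(c_i)=\operatorname{tr}(c_j)$ and

$$M_{ij}:=\{w\in W_{ij}:\operatorname{tr}(w)=\|w\|^2=\operatorname{tr}(c_i)\}\subseteq\mathcal P .$$

Limits of Peirce frames are Peirce frames, since we may pass to a subsequence along which the subspaces $Z_{ij}$ converge. By Step 2 and Lemma 4.1, every maximal chain gives a Peirce frame.

In any Peirce frame, $Z_{ij}$ is tangent to $M_{ij}$ at $c_i$, hence is orthogonal to $N(c_i)$. For $j,l\ne i$, the element $c_j$ and the sphere $M_{jl}$ lie in $\mathcal P\cap c_i^\perp\subseteq\mathcal V(e-c_i)$. By (5) and (6),

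$$N(c_i)^\perp=\bigoplus_{j\ne i}Z_{ij},\qquad \mathcal V(c_i)=\mathcal Rc_i . \tag{7}$$

So Peirce frames correspond exactly to maximal chains. Also, $Z_{ij}=N(c_i)^\perp\cap N(c_j)^\perp$ is determined by the frame. By the subsequence argument, it depends continuously on the frame.

*Step 4: an invariant vector.* For a Peirce frame, put

$$d(c_i):=2+\dim N(c_i)^\perp,\qquad z:=\sum_i\frac{d(c_i)}{\operatorname{tr}(c_i)}\,c_i .$$

We claim that $z$ does not depend on the frame. By Step 3, each $d(c_i)$ is locally constant as a function of the frame.

At a generic point with $Z_{ij}\ne\{0\}$, replace $(c_i,c_j)$ by $(p,v-p)$ and move $p$ along $M$ from $c_i$ to $c_j$. This is a path of Peirce frames, so $d(c_i)=d(c_j)$. By Proposition 4.2(a), $z$ has derivative zero at generic points when it is viewed as a function of a regular point. This function is locally Lipschitz, hence locally constant. So $z$ is locally constant on Peirce frames.

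Let $\mathcal F$ be a nonempty set consisting of all Peirce frames with given values of $r$ and $z$. It is compact, and it is open among Peirce frames. Fix $a_1>\dots>a_r$. Given a regular $y$, maximize $\langle y,\sum a_ic_i\rangle$ over $\mathcal F$.

For a maximizing frame, $\sum a_ic_i$ is a local maximizer of $\langle y,w\rangle$ subject to the constraints $a_i(w)=a_i$. By Lemma 4.1 and Lagrange's multiplier rule, $y\in\operatorname{span}\{c_1,\dots,c_r\}$. As $y$ is regular, its steps are the $c_i$ in some order. This proves the claim.

*Step 5: the product.* Let $x^2$ and $x^3$ be given by the functional calculus of Section 3. By Lemma 3.1, the function $F(x):=\frac13\operatorname{tr}(x^3)$ has the locally Lipschitz gradient $x^2$. At a generic point, Proposition 4.2(a) shows that

$$\nabla^2F(x)\text{ acts as }2a_i\text{ on }\mathcal Rc_i\quad\text{and as }a_i+a_j\text{ on }Z_{ij}. \tag{8}$$

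By (7) and Step 4, we have, almost everywhere,

$$\Delta F(x)=\sum_i a_i\,d(c_i)=\langle z,x\rangle .$$

Thus $F$ differs from a cubic polynomial by a harmonic function of polynomial growth. So $F$ is a polynomial, and it is homogeneous of degree three. Define

$$x\circ y:=\tfrac12\nabla^2F(x)\,y .$$

This product is bilinear and commutative, each $L(x)$ is self-adjoint, and $x\circ x=x^2$.

By continuity, (8) holds at all regular points. By linearity, it then holds on the whole span of each Peirce frame. Every $x$ lies in such a span together with $x^2$ and $e$. Hence $L(x)$ commutes with $L(x^2)$, and $L(e)$ is the identity.

Finally, $(\sum a_ic_i)^2=\sum a_i^2c_i$ for every decomposition as in (a). So the cone of squares is $C$, and the $c_i$ are idempotents with zero mutual products. Any product satisfying (b) has resolutions as its spectral decompositions, and therefore has the same squares. This gives uniqueness. □

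## 6. A characterization of eigenvalue maps

Identities (1) and (2) will provide chains, but they do not directly say that the steps of these chains are positive. The next result closes this gap.

**Theorem 6.1.** *Let $(\mathcal V,e,\mathcal P)$ be a chain system such that*

(i) *$\langle p,q\rangle\ge0$ for all $p,q\in\mathcal P$, and*

(ii) *every step of every maximal chain has trace one.*

*Then $\mathcal V$ is a Euclidean Jordan algebra of rank $n:=\operatorname{tr}(e)$ with the canonical inner product. Its unit is $e$, its set of idempotents is $\mathcal P$, and resolutions are spectral decompositions.*

**Proof.** By (ii), all elements of $\mathcal P$ have integer trace. Let $\mathcal P_k$ be the set of those with trace $k$. We first observe that

$$c\in\mathcal P_1\ \Rightarrow\ e-c\in\mathcal P_{n-1}. \tag{9}$$

To see this, write $e-c=\sum_1^n(1-b_i)c_i$ along a maximal chain, with $b_1\le\dots\le b_n$. Since $c_1\in\mathcal P$, (i) gives $b_1=\langle c,c_1\rangle\ge0$. Also, $\sum b_i=\operatorname{tr}(c)=1$ and $\sum b_i^2=\|c\|^2=1$. Hence $c=c_n$, which proves (9).

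We now use induction on $n$. For $n=1$, we have $\mathcal V=\mathcal Re$. Let $n\ge2$, and call $q\in\mathcal P_{n-1}$ *good* if $N(q)$ is a subspace.

If $q$ is good, then $N(q)\cap(e-q)^\perp$ is a chain system with unit $q$ and distinguished set $\{p\in\mathcal P:p\preceq q\}$. Indeed, (P2) follows from the definition of $N(q)$, because $e-q$ is the only step above $q$ in any chain through $q$. Conditions (i) and (ii) are inherited. By the induction hypothesis,

$$q\text{ good}\ \Rightarrow\ \{p:p\preceq q\}\text{ is the set of idempotents of a Jordan algebra with unit }q. \tag{10}$$

We claim that every $q\in\mathcal P_{n-1}$ is good. Consider the following property of $q$:

$(*)$ There is a (possibly empty) orthonormal family $h_1,\dots,h_m$ such that $\{h_1,\dots,h_m\}^\perp\subseteq N(q)$ and $\operatorname{dist}(q+th_l,\mathcal P)\le t^2$ for all $l$ and all real $t$.

By Lemma 3.2, $(*)$ implies $N(q)=\{h_1,\dots,h_m\}^\perp$, so $q$ is good. By the same lemma and compactness, $(*)$ passes to limits. It therefore suffices to prove $(*)$ on a dense subset of $\mathcal P_{n-1}$.

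By Lemma 3.3, any nonempty open subset of $\mathcal P_{n-1}$ contains a nonempty open set $G$ of good points. Choose a generic $x=\sum_1^na_ic_i$ close to a point of $G$. By Lemma 3.1, for all $y$ near $x$,

$$q(y):=y_{1/2}=e-c_n(y)\in G .$$

By (10), every ordering that ends with $n$ is admissible, and $c_i(y)\in\mathcal P_1$ for $i<n$. By (9), every ordering with $n$ in the next to last place is also admissible. So Proposition 4.2 applies.

Put $q=q(x)$. Reordering the first $n-1$ steps shows that $\pm c_i(y)\in N(q(y))$ for all $i$. By Proposition 4.2(b),

$$\Big(\bigoplus_{i<n}Z_{in}\Big)^\perp\subseteq N(q).$$

Next, fix $i<n$ and let $u=e-c_i-c_n$. Take $w\in W_{in}$ with $\operatorname{tr}(w)=0$ and $\|w\|^2=\frac12$. Since $\operatorname{tr}(e-u)=2$, Proposition 4.2(c) gives $w=\frac12(d_1-d_2)$ up to sign, where $d_1,d_2$ are the two steps above $u$ in a chain. The proof of that part shows $w\in N(u)$, so we may take the coefficients to be decreasing and the sign to be positive. Hence

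$$\tfrac12(u+e)+w=u+d_1\in\mathcal P .$$

These points form a sphere of radius $1/\sqrt2$ through $q$, whose tangent space at $q$ is $Z_{in}$. Orthonormal bases of the spaces $Z_{in}$ therefore give $(*)$ at $q\in G$. This proves the claim.

Now let $c_1,\dots,c_n$ be the steps of any maximal chain. By (10) for $q=e-c_n$, we have $c_1,\dots,c_{n-1}\in\mathcal P$. By (9), $q':=e-c_{n-1}\in\mathcal P_{n-1}$. Since $u:=c_1+\dots+c_{n-2}\preceq q'$, applying (10) to $q'$ gives $c_n=q'-u\in\mathcal P$.

Thus Theorem 5.1 applies to the convex cone generated by $\mathcal P$. In the resulting algebra, resolutions are spectral decompositions. So $\mathcal P$ is the set of idempotents, and maximal chains correspond to Jordan frames. By (ii), the rank is $n$ and $\langle\cdot,e\rangle$ is the Jordan trace. Hence $\langle x,y\rangle=\langle x\circ y,e\rangle$ is canonical. □

We come to the main result.

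**Theorem 6.2.** *Let $\mathcal V$ be a finite dimensional real inner product space and $\lambda:\mathcal V\to\mathcal R^n_\downarrow$ be any map. The following are equivalent:*

(a) *$\mathcal V$ is a Euclidean Jordan algebra of rank $n$ with eigenvalue map $\lambda$, and its inner product is a positive multiple of the canonical one.*

(b) *Identity (1) holds for all real $\alpha_1,\alpha_2$ and all nonempty permutation invariant convex $Q_1,Q_2$, and identity (2) holds for all permutation invariant $Q$.*

(c) *Identity (2) holds for all permutation invariant $Q$, and there is an $e\in\mathcal V$ with*

$$\lambda(\alpha x+\beta e)=(\alpha\lambda(x)+\beta\mathbf 1)^\downarrow\qquad(x\in\mathcal V,\ \alpha,\beta\in\mathcal R). \tag{11}$$

(d) *After multiplying the inner product by a positive constant,*

$$\sup\{\langle x,y\rangle:\lambda(x)=a\}=\langle a,\lambda(y)\rangle\qquad(a\in\mathcal R^n_\downarrow,\ y\in\mathcal V), \tag{12}$$

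*and $\langle x,y\rangle\ge0$ whenever $\lambda(x),\lambda(y)\in\mathcal R^n_+$.*

*The product in (a) is unique.*

**Proof.** (a) ⇒ (b): This is [11], Corollary 3.4 and Theorem 3.5.

(b) ⇒ (c): Taking $Q_1=Q_2=\mathcal R^n$ and $\alpha_1=\alpha_2=0$ in (1) gives $\lambda^{-1}(0)=\{0\}$. Taking $Q_1=Q_2=\{\mathbf 1\}$ and $\alpha_1=-\alpha_2=1$ then shows that $\lambda^{-1}(\mathbf 1)$ is a single point $e$.

With $Q_1=\operatorname{conv}\Sigma_n(\lambda(x))$ and $Q_2=\{\mathbf 1\}$, we get

$$\lambda(\alpha x+\beta e)\prec\alpha\lambda(x)+\beta\mathbf 1 .$$

For $\alpha=0$, this is (11). For $\alpha\ne0$, the inverse affine substitution gives the reverse majorization, and (11) follows.

(c) ⇒ (d): By (11), $e\ne0$. Scale the inner product so that $\|e\|^2=n$. By (2) with $Q=\{\mathbf 1\}$, the condition $\sum\lambda_i(y)\ge0$ implies $\langle y,e\rangle\ge0$. Applying this to $\pm\big(y-\frac1n\sum\lambda_i(y)\,e\big)$ gives $\langle y,e\rangle=\sum\lambda_i(y)$.

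Let $a\in\mathcal R^n_\downarrow$ have sum $s>0$. Apply (2) with $Q=\Sigma_n(a)$ to the vector $y+\beta e$. For every real $\beta$, we obtain

$$\inf_{\lambda(x)=a}\langle x,y\rangle+\beta s\ge0\iff\langle a^\uparrow,\lambda(y)\rangle+\beta s\ge0 .$$

So the infimum equals $\langle a^\uparrow,\lambda(y)\rangle$. Shifting $a$ by multiples of $\mathbf 1$ extends this equality to all $a\in\mathcal R^n_\downarrow$. It gives the nonnegativity in (d), and replacing $y$ by $-y$ gives (12).

(d) ⇒ (a): By (12), each function $\langle\omega_k,\lambda(\cdot)\rangle$ is finite and sublinear. Hence $\lambda$ is continuous. Its fibers are nonempty and have finite support functions, so they are compact and the suprema in (12) are attained.

Taking $x=y$ shows that $\|y\|\le\|\lambda(y)\|$. A maximizer $x$ for $a=\lambda(y)$ gives $\|\lambda(y)\|^2=\langle x,y\rangle\le\|\lambda(y)\|\,\|y\|$. Hence $\|y\|=\|\lambda(y)\|$. Taking $a=\pm\mathbf 1$ shows that $\sum\lambda_i$ is linear. So $\lambda^{-1}(\mathbf 1)$ is a single point $e$, and $\operatorname{tr}(y)=\sum\lambda_i(y)$.

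Put $\mathcal P:=\bigcup_{k=0}^n\lambda^{-1}(\omega_k)$. This set satisfies (P1), (P3) with $\delta=1$, and condition (i) of Theorem 6.1.

Given $x$ with $\lambda(x)=a$, choose $p_k\in\lambda^{-1}(\omega_k)$ with $\langle p_k,x\rangle=\langle\omega_k,a\rangle$, and put

$$x':=a_ne+\sum_{k<n}(a_k-a_{k+1})\,p_k .$$

Then $\langle x',x\rangle=\|a\|^2=\|x\|^2$. Since $\langle p_k,e\rangle=k$ and $\langle p_k,p_l\rangle\le\min(k,l)$, we also have $\|x'\|\le\|a\|$. Hence $x'=x$, and $\langle p_k,p_l\rangle=\min(k,l)$ whenever $a_k>a_{k+1}$ and $a_l>a_{l+1}$. This proves (P2). It also shows that $\lambda(x)$ lists the eigenvalues of $x$, each repeated as often as the trace of its step.

Finally, take a chain $q_0,\dots,q_r$ and an integer $0<k<n$. For $x=\sum q_j$, we have $\lambda(x)=\sum\omega_{\operatorname{tr}(q_j)}$. By (12), some $p\in\lambda^{-1}(\omega_k)$ satisfies

$$\sum_j\langle p,q_j\rangle=\sum_j\min(k,\operatorname{tr}(q_j)).$$

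By (P1), equality holds term by term. So $p$ either belongs to the chain or can be inserted in it. This proves condition (ii), and Theorem 6.1 gives (a). Uniqueness follows from Theorem 5.1, since $\lambda$ determines both $e$ and the cone of squares. □

**Remark.** Condition (12) says that $(\mathcal V,\mathcal R^n,\lambda)$ is a Fan–Theobald–von Neumann system [9, 10] with range $\mathcal R^n_\downarrow$. Given (12), the remaining part of (d) follows from the sign rule

$$\lambda(-x)=(-\lambda(x))^\downarrow, \tag{13}$$

because $-\langle x,y\rangle\le\langle\lambda(x),\lambda(-y)\rangle$.

Our first consequence says that the sharp form of the Hoffman–Wielandt inequality, together with the sign rule, occurs only in Jordan algebras.

**Corollary 6.3.** *Suppose that $\lambda:\mathcal V\to\mathcal R^n_\downarrow$ satisfies (13), that $\lambda^{-1}(0)=\{0\}$, and that*

$$\operatorname{dist}(y,\lambda^{-1}(a))=\|\lambda(y)-a\|\qquad(y\in\mathcal V,\ a\in\mathcal R^n_\downarrow).$$

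*Then $\lambda$ is the eigenvalue map of a Euclidean Jordan algebra with the canonical inner product.*

**Proof.** The case $a=0$ gives $\|y\|=\|\lambda(y)\|$. Expanding the squared distances then gives (12) with no rescaling, and the proof of (d) ⇒ (a) applies. □

Next, let $P$ be a homogeneous polynomial of degree $n$ on a finite dimensional real space, with $P(e)=1$. Suppose that the roots of $t\mapsto P(te-x)$ are always real, and list them as $\lambda(x)\in\mathcal R^n_\downarrow$. Following [4], the hyperbolic polynomial $P$ is *complete* if $\lambda^{-1}(0)=\{0\}$. It is *isometric* if, for all $y,z$, there is an $x$ with $\lambda(x)=\lambda(z)$ and $\lambda(x+y)=\lambda(x)+\lambda(y)$.

**Corollary 6.4.** *If $P$ is complete and isometric and $\lambda$ maps onto $\mathcal R^n_\downarrow$, then $P$ is the determinant of a Euclidean Jordan algebra with unit $e$.*

**Proof.** By [4], Section 4, $\|\lambda(\cdot)\|$ is the norm of an inner product satisfying $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$. Equality holds when $\lambda(x+y)=\lambda(x)+\lambda(y)$, so (12) holds. Rule (13) is immediate. □

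## 7. Some maps that are not eigenvalue maps

The first example shows that (12) alone is not enough. Its construction, by gluing two half-spaces, is of the kind used for sphere-filling ropes [8] and for submetries with singular fibers [12].

**Example 1.** Let $\mathcal V=\mathcal R^3\times\mathcal R$, and let $\lambda(u,t)$ be the eigenvalue vector of

$$J(u,t):=\begin{bmatrix}u_1&t_+/\sqrt2&0\\ t_+/\sqrt2&u_2&t_-/\sqrt2\\0&t_-/\sqrt2&u_3\end{bmatrix},\qquad t_\pm:=\max(\pm t,0).$$

Then $\langle x,y\rangle\le\operatorname{trace}(J(x)J(y))\le\langle\lambda(x),\lambda(y)\rangle$.

Given $y$ and $a$, diagonalize $J(y)$ blockwise and replace its eigenvalues, in order, by the entries of $a$. The off-diagonal entry stays nonnegative. So the resulting matrix is $J(x)$ for some $x$ in the same closed half-space as $y$, and both inequalities become equalities. Thus (12) holds.

However, $x=(\frac12,\frac12,0,\frac1{\sqrt2})$ and $y=(0,\frac12,\frac12,-\frac1{\sqrt2})$ satisfy $\lambda(x)=\lambda(y)=\omega_1$ and $\langle x,y\rangle=-\frac14$.

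The second example shows that it matters that (2) was proved in [11] for arbitrary permutation invariant sets.

**Example 2.** Again let $\mathcal V=\mathcal R^3\times\mathcal R$, and let $e=(\mathbf 1,0)$. On the equator $t=0$ of the unit sphere of $e^\perp$, choose three equally spaced points $u_1,u_2,u_3$. Define

$$\theta(s):=\min\{\pi/3,\ \angle(s,u_1),\ \angle(s,u_2),\ \angle(s,u_3)\}$$

on the lower hemisphere, and $\theta(s):=\pi/3-\theta(-s)$ on the upper one. The definitions agree on the equator, so $\theta$ is $1$-Lipschitz for the angular distance.

For $0\le\theta\le\pi/3$, let $w(\theta)$ be the unit vector in $\mathcal R^3_\downarrow\cap\mathbf 1^\perp$ at angle $\theta$ from $(2,-1,-1)$. Put

$$\lambda(\beta e+\rho s):=\beta\mathbf 1+\rho\,w(\theta(s))\qquad(\rho\ge0).$$

Then (11) holds, and $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$.

Let $y=\beta e+\rho s$ and $a=\beta'\mathbf 1+\rho'w(\theta')$. We choose a vector $x$ as follows.

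- If $0<\theta(s)<\pi/3$, then $s$ lies on a great circle arc along which $\theta$ runs from $0$ to $\pi/3$ at unit speed. Take $s'$ on this arc with $\theta(s')=\theta'$, and put $x=\beta'e+\rho's'$. Then $\lambda(x)=a$.
- Otherwise, put $x=\beta'e+\rho'\cos(\theta'-\theta(s))\,s$. Then $\lambda(x)$ is obtained from $a$ by averaging two adjacent entries.

In both cases, $\lambda(x)\prec a$ and $\langle x,y\rangle=\langle a,\lambda(y)\rangle$. So $E(a):=\{x:\lambda(x)\prec a\}$ has support function $\langle a,\lambda(\cdot)\rangle$. In particular, the partial sums of $\lambda$ are convex, and each $E(a)$ is compact and convex. It follows that $E(a+b)=E(a)+E(b)$ for $a,b\in\mathcal R^3_\downarrow$.

For a permutation invariant convex set $Q$, the set $\lambda^{-1}(Q)$ is the union of the $E(a)$ over $a\in Q\cap\mathcal R^3_\downarrow$. Together with (11) and the relation $a+b\prec a^\downarrow+b^\downarrow$, this gives (1). The support function gives (2) for every such $Q$.

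Nevertheless, $\lambda$ is not an eigenvalue map. The function $\theta$ vanishes on an open subset of the sphere, so $\lambda^{-1}(\omega_1)$ is two-dimensional. The only Euclidean Jordan algebra of rank three and dimension four is the product of $\mathcal R$ with the $2\times2$ real symmetric matrices, and its primitive idempotents form a point and a circle.

**Example 3.** Let $|\cdot|$ be a norm on $\mathcal R^m$, and define $\lambda(t,u):=(t+|u|,t-|u|)$ on $\mathcal R\times\mathcal R^m$. The sets $E(a)$ are translated balls of this norm, so (1) holds as in Example 2. If $\lambda$ is an eigenvalue map, then $\|\lambda(\cdot)\|^2$ is a quadratic form, and $|\cdot|$ must be Euclidean. Thus (2) cannot be omitted from Theorem 6.2(b).

## References

[1] E.M. Alfsen, F.W. Shultz, Geometry of State Spaces of Operator Algebras, Birkhäuser, Boston, 2003.

[2] H. Barnum, J. Barrett, M. Krumm, M.P. Müller, Entropy, majorization and thermodynamics in general probabilistic theories, Electron. Proc. Theor. Comput. Sci. 195 (2015) 43–58.

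[3] H. Barnum, J. Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753, 2019.

[4] H.H. Bauschke, O. Güler, A.S. Lewis, H.S. Sendov, Hyperbolic polynomials and convex analysis, Canad. J. Math. 53 (2001) 470–488.

[5] É. Cartan, Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques, Math. Z. 45 (1939) 335–367.

[6] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Clarendon Press, Oxford, 1994.

[7] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[8] H. Gerlach, H. von der Mosel, On sphere-filling ropes, Amer. Math. Monthly 118 (2011) 863–876.

[9] M.S. Gowda, Optimizing certain combinations of spectral and linear/distance functions over spectral sets, arXiv:1902.06640, 2019.

[10] M.S. Gowda, J. Jeong, Commutativity, majorization, and reduction in Fan–Theobald–von Neumann systems, Results Math. 78 (2023).

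[11] J. Jeong, M.S. Gowda, Spectral cones in Euclidean Jordan algebras, Linear Algebra Appl. 509 (2016) 286–305.

[12] V. Kapovitch, A. Lytchak, The structure of submetries, Geom. Topol. 26 (2022) 2649–2711.

[13] H.F. Münzner, Isoparametrische Hyperflächen in Sphären, Math. Ann. 251 (1980) 57–71.

[14] G. Niestegge, Quantum transition probability in convex sets and self-dual cones, preprint, 2023.

[15] C.-L. Terng, Isoparametric submanifolds and their Coxeter groups, J. Differential Geom. 21 (1985) 79–107.

[16] G. Thorbergsson, Isoparametric foliations and their buildings, Ann. of Math. 133 (1991) 429–446.
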